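\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Sub}{\mathit{Sub}}

\begin{document}

\title{Memory Thresholds for BDD Operations\\with Write-Only Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
  The BDD package Adiar predicts the memory demand of Apply by multiplying the
  maximum levelised cuts of the operands. We ask whether this demand belongs to
  the operation or only to the algorithm. We allow any randomised algorithm with
  random access to read-only operands and with a write-only output. All other
  storage counts as memory.

  For conjunction, the product of the cuts is a threshold, and this holds
  unconditionally. Fix $0<\gamma<1/2$ and $0<\varepsilon<1$. Let the operands
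  have at most $N$ nodes and cuts at most $C=N^\gamma$, and let the result have
  cut at most $C^{1+\varepsilon}$. With $O(C^2)$ words of memory,
  $O(N^{1+\varepsilon})$ reads suffice. With a small enough constant times $C^2$
  words, every algorithm that writes its result level by level needs
  $\Omega(N^{2-2\gamma})$ reads in the worst case. For an arbitrary output
  order, the same holds up to logarithmic factors.

  For other operators the product can be beaten. If a fixed operator has degree
  $d$ over some prime field, then a Monte Carlo algorithm applies it with
  $O(N^{1+\varepsilon})$ reads in $O(C^d+H)$ words, where $H$ is the cut of the
  result. The exponent of $C$ in such a bound can be $1$ exactly for the affine
  operators, and $2$ exactly for those of degree at most $2$ over $\F_2$ or
  $\F_3$. All other operators need at least $3$. In particular, the exponent of
  If-Then-Else is $2$ rather than $3$.
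\end{abstract}

\section{Introduction}\label{sec:intro}

Binary Decision Diagrams (BDDs)~\cite{Bryant1986} represent Boolean functions
canonically, and much of symbolic verification consists of combining them with
the Apply operation. Whether such a computation succeeds is often decided by
memory.

The BDD package Adiar~\cite{Adiar} processes its operands level by level, so its
auxiliary data structures only hold the arcs that cross a cut. S{\o}lvsten and
van de Pol~\cite{Cuts} turned this observation into a prediction. If two
operands have maximum levelised cuts $C_f$ and $C_g$, then the unreduced result
of Apply has a maximum levelised cut of at most $C_f\cdot C_g$. Adiar uses this
bound to decide in advance whether internal memory will suffice.

The bound is tight for the product construction. Yet, that does not tell us what
the operation itself requires. The reduced result may be as narrow as the
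operands, in which case the product construction stores a quadratic number of
pairs only to merge them afterwards. Another algorithm might follow pointers in
the operands, hash the pairs, or process them in batches. One would expect half
the memory to cost about twice the time, and the predicted amount would then
have no special significance.

We show that this expectation is wrong. The question we study is how much memory
a BDD operation needs, as a function of the cuts, in order to be computed with a
nearly linear number of reads by any algorithm with a write-only output.

\subsection{Contributions}

Throughout, $N$ is the total size of the operands, $C$ is their maximum cut, and
$H$ is the maximum cut of the reduced result. Section~\ref{sec:prelim} defines
these quantities and the model.

In Section~\ref{sec:upper}, we show that a fixed operator of degree $d$ over
some prime field can be applied with $O(N^{1+\varepsilon})$ reads in $O(C^d+H)$
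words, with error probability at most $1/N$ (Thm.~\ref{thm:upper}). The
algorithm never constructs the product of all its operands.

Section~\ref{sec:lower} contains our main result, an unconditional lower bound
(Thm.~\ref{thm:lower}). For conjunction, it applies whenever $C$ is at least a
large multiple of $\log N$ and at most a small multiple of $\sqrt N$. It says
that an algorithm with a small multiple of $C^2/\log N$ bits needs
$\Omega(N^2/(C^2\log N))$ reads, even if the result also has cut at most $C$.
For algorithms that write level by level, as Adiar does, a second version
matches the memory of the upper bound to within a constant factor when
$C=N^\gamma$ and $H\le C^{1+\varepsilon}$ (Cor.~\ref{cor:threshold}). For small
$\gamma$ and $\varepsilon$, losing a constant factor of memory thus raises the
running time from nearly linear to nearly quadratic.

In Section~\ref{sec:classify}, we determine which operators, of any arity, can
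be applied with linear and with quadratic memory
(Thm.~\ref{thm:trichotomy}). Table~\ref{tab:exponents} shows some consequences.
The upper and lower bounds meet for every operator of degree $2$ or $3$, and so
for every non-affine operator with at most three arguments. For higher degrees
they meet only in special cases.

\begin{table}[ht]
  \centering
  \begin{tabular}{l||c|c}
    Operator & Product of the cuts & Memory exponent \\ \hline\hline
    $f\oplus g$ & $C^2$ & at most $1$ \\
    $f\wedge g$, \ $f\vee g$, \ $f\rightarrow g$ & $C^2$ & $2$ \\
    If-Then-Else & $C^3$ & $2$ \\
    Exactly one of three & $C^3$ & $2$ \\
    $f\wedge(g\vee g')$ & $C^3$ & $3$ \\
    Conjunction of $k\ge2$ & $C^k$ & $k$ \\
    Majority of $2m-1$, $m$ a prime power & $C^{2m-1}$ & $m$
  \end{tabular}
  \caption{The least $e$ for which $O(C^e+H)$ words suffice for a nearly linear
    number of reads (Def.~\ref{def:exponent}).}
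  \label{tab:exponents}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $[c]=\{1,\dots,c\}$, and we identify the terminals
$\bot,\top$ with $0,1$. For a statement $P$, the value $[P]$ is $1$ if $P$ holds
and $0$ otherwise.

\subsection{Binary Decision Diagrams and Cuts}

All BDDs are reduced and ordered, over variables $x_0,\dots,x_{n-1}$ in this
order. As in~\cite{Cuts}, a BDD is stored as an array of nodes sorted by level.
A node consists of its own identifier and those of its low and high child. An
identifier is either a terminal or a pair of a level and an index. The indices
within a level may be assigned in any way.

The \emph{cut} $C_f$ of $f$ is the maximum over $j$ of the number of arcs from
levels before $j$ to non-terminal nodes on level $j$ or later. We include one
arc into the root. This is the maximum $1$-level cut $C^{\emptyset}_{1:f}$
of~\cite{Cuts}.

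Let $\Sub_j(f)$ be the set of subfunctions of $f$ obtained by fixing
$x_0,\dots,x_{j-1}$. Each of them is represented by a terminal or by the target
of one of the above arcs, so $|\Sub_j(f)|\le C_f+2$. The nodes on level $j$
correspond exactly to the members of $\Sub_j(f)$ that depend on $x_j$.

\subsection{Model of Computation}\label{sec:model}

Fix a non-constant operator $\varphi:\{0,1\}^k\to\{0,1\}$. The task is to
compute the BDD of $h=\varphi(f_1,\dots,f_k)$ from the BDDs of the operands.
They have $N\ge2$ nodes in total, $C=\max_i C_{f_i}$, and $H=C_h$. We assume
that every variable labels some node, so $n\le N$. A \emph{word} has
$\Theta(\log N)$ bits.

The operands are read-only. A \emph{read} returns the node at any chosen
position of any operand. The algorithm appends the nodes of $h$, each once, to
an output stream that it cannot read back. It writes \emph{level by level} if
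the levels in this stream are monotone, in either direction. Its \emph{memory}
is all other storage that it uses, whether in RAM or on disk.

Our algorithm runs on a word RAM. Our lower bounds hold for randomised branching
programs~\cite{BorodinCook}, where computation between reads is free. A
deterministic program with $S$ bits has at most $2^S$ states after any given
number of reads. A randomised program is a distribution over deterministic ones,
and it must be correct with probability at least $2/3$ on each admissible input.
Resources are measured in the worst case.

\subsection{Boolean Operators}

Over each field, $\varphi$ agrees on $\{0,1\}^k$ with a unique multilinear
polynomial. The \emph{degree} $d(\varphi)$ is the least degree of this
polynomial over the prime fields $\F_p$. We call $\varphi$ \emph{affine} if it
has degree $1$ over $\F_2$. A \emph{projection} of $\varphi$ is obtained by
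substituting a constant, a variable or a negated variable for each argument.

\begin{definition}\label{def:product}
  The operator $\varphi$ \emph{contains an $r$-product} if it has a projection
  \begin{equation*}
    \psi(a_1,\dots,a_r)=(a_1\wedge\dots\wedge a_r)\oplus\psi_0(a_2,\dots,a_r)
  \end{equation*}
  for some function $\psi_0$. The largest such $r$ is $\rho(\varphi)$.
\end{definition}

Here, $\psi-\psi_0=\pm a_1\cdots a_r$, so $\psi$ has degree $r$ over every
field. Projections do not increase the degree. Hence,
$\rho(\varphi)\le d(\varphi)$.

\section{An Upper Bound from the Degree}\label{sec:upper}

A \emph{sweep} is a sequence of $n$ steps, one per level, that transform a
state. Consecutive sweeps in Adiar run in opposite directions and communicate
through a file. We have no room for such a file, so we recompute its contents
with the checkpointing technique of Bennett~\cite{Bennett} and
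Griewank~\cite{Griewank}.

\begin{lemma}\label{lem:reverse}
  Let $t\ge1$ and $m=\lceil (n+1)^{1/t}\rceil$. The states of a sweep can be
  produced in reverse order while storing $t+1$ states and $O(t)$ counters. Each
  step is executed at most $tm$ times, on a schedule that depends only on $n$
  and $t$.
\end{lemma}
\begin{proof}
  Given the first of at most $m^t$ consecutive states, split them into at most
  $m$ blocks of at most $m^{t-1}$ states. For each block, from last to first,
  run the sweep from the given state to the start of the block, and recurse on
  the block. At each of the $t$ depths of the recursion, a step is executed at
  most $m$ times.
\end{proof}

The reversal can be suspended after each state that it produces. Another sweep
can therefore carry the suspended reversal in its own state, and can then be
reversed in turn. Each such nesting multiplies the memory by $O(t)$ and the
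number of executions of each step by at most $tm$.

To recognise equal subfunctions, we use the fingerprints of Blum, Chandra and
Wegman~\cite{BCW}. These are linear in the function. So, it suffices to tabulate
them for the monomials of $\varphi$.

\begin{theorem}\label{thm:upper}
  Fix $\varepsilon>0$ and an operator $\varphi$ of degree $d$. There is a
  randomised algorithm that, with probability at least $1-1/N$, writes the BDD
  of $h$ level by level. It uses $O(C^d+H)$ words, $O(n^\varepsilon N)$ reads,
  and $n^{1+\varepsilon}(C^d+H)\log^{O(1)}N$ time. It does not need to know $H$.
\end{theorem}
\begin{proof}
  Write $\varphi=\sum_I\gamma_I\prod_{i\in I}a_i$ over $\F_p$, with $|I|\le d$.
  Let $\F$ be an extension of $\F_p$ whose size is a sufficiently large fixed
  power of $N$, up to a factor $p$. Its elements occupy $O(1)$ words. We use
  four sweeps. Each of the last three runs on the reversal of its predecessor,
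  using Lem.~\ref{lem:reverse} with $t=\lceil3/\varepsilon\rceil$, and retains
  the predecessor's data for the current level.

  \emph{Sweep 1 (top-down).} Let $U_j^i$ be the set of identifiers that
  represent $\Sub_j(f_i)$. For $u\in U^i_j$ and $\beta\in\{0,1\}$, let $u^\beta$
  be the $\beta$-child of $u$ if $u$ is on level $j$, and $u$ itself otherwise.
  Step $j$ reads level $j$ of every operand, and computes the map
  $(u,\beta)\mapsto u^\beta$ and its image $U^i_{j+1}$. This takes $O(C)$ words.
  We extend the notation $u^\beta$ componentwise to tuples.

  \emph{Sweep 2 (bottom-up).} We compute a table $T_j[I,u]$ for every monomial
  $I$ and every $u\in\prod_{i\in I}U_j^i$. It has $O(C^d)$ entries. The entry
  $T_n[I,u]$ is the product of the terminals in $u$. Each execution of step $j$
  draws a fresh uniform $\xi_j\in\F$ and sets
  \begin{equation*}
    T_j[I,u]=(1-\xi_j)\cdot T_{j+1}[I,u^0]+\xi_j\cdot T_{j+1}[I,u^1]\enspace.
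  \end{equation*}
  By induction, $T_j[I,u]$ is the value at $(\xi_j,\dots,\xi_{n-1})$ of the
  multilinear polynomial of the function $\prod_{i\in I}u_i$. For a full tuple
  $u\in\prod_{i=1}^kU_j^i$, define its \emph{fingerprint} as
  $\sum_I\gamma_I T_j[I,u|_I]$. By linearity, this is the value at the same
  point of the multilinear polynomial of $\varphi(u)$.

  Tuples with the same function $\varphi(u)$ thus have the same fingerprint.
  Call a table \emph{good} if the converse also holds. The schedule does not
  depend on the coins, so each table ever computed belongs to a uniformly random
  point. By the Schwartz--Zippel lemma~\cite{Schwartz}, it fails to be good with
  probability at most $(C+2)^{2k}n/|\F|$. At most $(n+1)(tm)^2$ tables are
  computed. Hence, all are good with probability at least $1-1/N$.

  \emph{Sweep 3 (top-down).} The list $R_0$ contains the tuple of roots. Step
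  $j$ lists $u^0$ and $u^1$ for each $u\in R_j$ in order. The list $R_{j+1}$
  keeps the first of these tuples with each fingerprint under $T_{j+1}$. For
  each $u$ and $\beta$, we record the position in $R_{j+1}$ that has the
  fingerprint of $u^\beta$. The tuples in $R_j$ always represent distinct
  members of $\Sub_j(h)$, so $|R_j|\le H+2$. If all tables are good, then they
  represent all of $\Sub_j(h)$. Moreover, the lists and the recorded positions
  then do not depend on the coins. Repeated executions therefore agree, although
  the values $\xi_j$ are never stored.

  \emph{Sweep 4 (bottom-up).} Each $u\in R_n$ gets the terminal $\varphi(u)$ as
  its identifier. If the two positions recorded for $u\in R_j$ are equal, then
  $u$ inherits the identifier at that position. Otherwise, $u$ gets a new
  identifier on level $j$, and we write a node whose children are the
  identifiers at the two positions. We abort if a position is out of range. If
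  all tables are good, then this writes one node for each member of $\Sub_j(h)$
  that depends on $x_j$, which is the BDD of $h$.

  Sweep~4 runs once, and every other step is executed at most
  $(tm)^3=O(n^\varepsilon)$ times. Using sorting, a step takes
  $(C^d+H)\log^{O(1)}N$ time. The three nested reversals store $O(t^3)$ states
  of $O(C^d+H)$ words each.
\end{proof}

\section{Lower Bounds from Products}\label{sec:lower}

\begin{theorem}\label{thm:lower}
  Let $\varphi$ contain an $r$-product, $r\ge2$. There is a $\delta>0$ such that
  the following holds whenever $\log N\le\delta C$ and $C^r\le\delta N$.
  Consider randomised algorithms that apply $\varphi$ to operands with at most
  $N$ nodes in total and cuts at most $C$.
  \begin{enumerate}
  \item[(a)] Let $K$ be an integer with $256\le K\le\delta C$. An algorithm that
    writes level by level and has at most $\delta C^r\log K$ bits of memory
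    needs at least $\delta N^2/C^r$ reads. This holds even if it is promised
    that $H\le KC^{r-1}$.
  \item[(b)] An algorithm that writes in any order and has at most
    $\delta C^r/\log N$ bits of memory needs at least $\delta N^2/(C^r\log N)$
    reads. This holds even if it is promised that $H\le C^{r-1}$.
  \end{enumerate}
\end{theorem}

The lower levels of our operands hide a table with $\Theta(C^r)$ entries, each
of which takes $\Theta(N/C^r)$ reads to find. The upper levels make the result
consult this table $\Theta(N)$ times. An algorithm that cannot store the table
has to find its entries again and again. The care lies in keeping the operands
and the result narrow, and in keeping the table hidden although the operands are
reduced.

\subsection{Operands that Hide a Table}

Let $\psi$ be as in Def.~\ref{def:product}. We construct operands
$f_1,\dots,f_r$ for $\psi$. The operands for $\varphi$ are then constants and
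possibly negated copies of these. This increases the total size by at most a
factor $k$ and does not increase the cuts. Since $\psi$ is not constant, we can
fix an $A\in\{0,1\}^r$ with $\psi(A)\ne\psi(0,\dots,0)$.

Let $c\ge2$ and $L\ge1$. A \emph{column} is a tuple
$v=(v_2,\dots,v_r)\in[c]^{r-1}$, and a \emph{track} is a pair $(u,v)$ of a
$u\in[c]$ and a column. There are $V=c^r$ tracks. The construction has three
ingredients.
\begin{itemize}
\item A fixed list of $G$ \emph{groups}, each a sequence of $b$ tracks. We
  require that $Gb\le2LV$ and that every $u\in[c]$ occurs in some group.
\item Fixed \emph{labels} $\lambda_1,\dots,\lambda_c$, each a constant or one of
  at most $c$ variables $z_1,z_2,\dots$. Let $K'$ be the number of distinct
  labels.
\item A permutation $\pi_{\ell,v}$ of $[c]$ for each $\ell\in[L]$ and each
  column $v$. These are the only part of the input that varies.
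\end{itemize}
Let $\Pi_v=\pi_{L,v}\circ\dots\circ\pi_{1,v}$. The hidden table assigns the
label $\lambda_{\Pi_v(u)}$ to the track $(u,v)$.

\paragraph{The variables.}
The \emph{upper part} consists of $e_j,s_j,p_{j,1},\dots,p_{j,b}$ for
$j=1,\dots,G$, in this order. The \emph{lower part} consists of variables
$y_{\ell,v}$ sorted by $\ell$, then \emph{tags} $\tau_{u,\beta}$ for $u\in[c]$
and $\beta\in\{0,1\}$, and then the $z$-variables. Finally, we insert a new
\emph{gate} variable immediately before every $c$-th $p$-variable and before
every variable of the lower part.

\paragraph{The lower part.}
The function $F_u$ starts in the state $(u,0)$ and reads the $y$-variables in
order. Whenever $y_{\ell,v}=1$, it moves from its state $(u',\beta)$ to
$(\pi_{\ell,v}(u'),1-\beta)$. If it ends in $(u',\beta)$, then its value is
$\tau_{u',\beta}\oplus\lambda_{u'}$.

For $2\le i\le r$ and $a\in[c]$, the function $\Gamma_{i,a}$ is true if all tags
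are $0$ and, for each $\ell$, exactly one $y_{\ell,v}$ is $1$ and this $v$ has
$v_i=a$. For a column $v$, let $W_v=\bigwedge_i\Gamma_{i,v_i}$ and
$B_v=\psi_0(\Gamma_{2,v_2},\dots,\Gamma_{r,v_r})$. Then $W_v$ is true for
exactly one assignment to the $y$-variables and tags. It sets $y_{\ell,v'}=1$ if
and only if $v'=v$, and it sets all tags to $0$. Therefore,
\begin{equation}\label{eq:track}
  B_{u,v}:=\psi(F_u,\Gamma_{2,v_2},\dots,\Gamma_{r,v_r})
  =(W_v\wedge\lambda_{\Pi_v(u)})\oplus B_v\enspace.
\end{equation}

\paragraph{The operands.}
The first of the following cases that applies defines $(f_1,\dots,f_r)$.
\begin{enumerate}
\item If some gate is $1$, then all operands are $0$.
\item If all $e_j$ are $0$, then the operands have the values $A$. Otherwise,
  let $j$ be the first index with $e_j=1$.
\item If $p_{j,1},\dots,p_{j,b}$ are all $0$, then all operands are $0$.
\item Otherwise, the first of them that is $1$ selects a track $(u,v)$ of group
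  $j$. Then $f_1=s_j\wedge F_u$ and $f_i=\Gamma_{i,v_i}$ for $i\ge2$.
\end{enumerate}
In the last case, $h=\psi(f_1,\dots,f_r)$ equals $B_{u,v}$ if $s_j=1$ and $B_v$
if $s_j=0$.

\begin{lemma}\label{lem:size}
  Each operand has $O(LV)$ nodes and cut $O(c)$. The result $h$ has
  $O(K'c^{r-2}LV)$ nodes and cut $O(K'c^{r-1})$.
\end{lemma}
\begin{proof}
  Consider an operand and let $w=c$, or consider $h$ and let $w=K'c^{r-1}$. The
  function takes a fixed value whenever a gate is $1$. So, a subfunction that
  does not depend on a later gate is constant, and no arc to a non-terminal
  jumps over the level of a gate. Split the levels into \emph{segments}, with a
  new one starting at each gate. The cut is then at most one plus twice the
  largest number of nodes in a segment. There are
  $O(Gb/c+Lc^{r-1}+c)=O(Lc^{r-1})$ segments. It remains to show that each has
  $O(w)$ nodes.

  We first show that every level has $O(w)$ subfunctions. The gates contribute
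  at most one additional subfunction per level, so we ignore them. In the upper
  part, at most three subfunctions are \emph{undecided}: either no group has
  been selected, or the current group but none of its tracks has been selected,
  with either value of $s_j$. Every other subfunction is a constant or one of
  the $F_u$, $\Gamma_{i,a}$, $B_v$ and $B_{u,v}$. By~\eqref{eq:track}, $O(w)$ of
  these occur. In the lower part, the $F_u$ together have $O(c)$ subfunctions
  per level. Each $\Gamma_{i,a}$ and each label has at most three, so each $B_v$
  and $B_{u,v}$ has $O(1)$.

  A segment of the lower part has two levels. A segment of the upper part has at
  most one gate and $O(c)$ other levels. Only undecided subfunctions depend on
  the variables of those levels, so each carries $O(1)$ nodes. In both cases,
  the segment has $O(w)$ nodes.
\end{proof}

Only the last segment of an operand has arcs to $\top$. So, the bound
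of~\cite{Cuts} for conjunction, which disregards the arcs to $\bot$, is $O(c^2)$
on these operands.

\begin{lemma}\label{lem:hide}
  The operands can be stored in arrays whose lengths do not depend on the
  permutations, such that each entry depends on at most one value
  $\pi_{\ell,v}(u)$.
\end{lemma}
\begin{proof}
  Only $f_1$ depends on the permutations. The $2c$ functions
  $\tau_{u,\beta}\oplus\lambda_u$ are distinct and non-constant. Setting all
  remaining $y$-variables to $0$ shows that distinct states have distinct,
  non-constant subfunctions on each $y$-level. Each of these depends on the
  current $y$-variable, since that variable toggles $\beta$. Every $u$ occurs in
  a group, so the states that occur are $[c]\times\{0\}$ on the first $y$-level
  and $[c]\times\{0,1\}$ afterwards, whatever the permutations are.

  Index these nodes, and the gate nodes in front of them and in front of the
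  first tag, by their states. The nodes of the upper part depend only on the
  fact that the $F_u$ are distinct and non-constant. The remaining nodes of the
  lower part are fixed. What varies is the high child of the node for state
  $(u,\beta)$ on level $y_{\ell,v}$, and it is determined by $\pi_{\ell,v}(u)$.
\end{proof}

\begin{lemma}\label{lem:spine}
  The BDD of $h$ has exactly one node on level $e_j$. Its high child is on level
  $s_j$ if and only if some track of group $j$ has a label other than the
  constant $0$.
\end{lemma}
\begin{proof}
  A subfunction can depend on $e_j$ only if all earlier $e$-variables and gates
  are $0$, which leaves one candidate. When all later variables are $0$, its
  value is $\psi(A)$ for $e_j=0$ and $\psi(0,\dots,0)$ for $e_j=1$. So, it does
  depend on $e_j$. The next level is that of $s_j$. The high child depends on
  $s_j$ exactly if $B_{u,v}\ne B_v$ for some track $(u,v)$ of the group. Now
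  apply~\eqref{eq:track}.
\end{proof}

\subsection{Dividing a Computation into Stages}

From now on, the permutations are uniform and independent. By
Lem.~\ref{lem:hide}, a read is simulated by at most one \emph{query} to a value
$\pi_{\ell,v}(u)$. Few queries leave much of the table undetermined.

\begin{lemma}\label{lem:light}
  Let $0<\alpha<1$, and condition on reaching a given leaf of a decision tree
  with at most $\alpha VL/2$ queries. There is a set of at least half of the
  columns, called \emph{light}, with the following property. After any
  conditioning on the values of a suitable subset of the permutations, the
  $\Pi_v$ of the light columns are independent, and each is uniform among the
  permutations with at most $\alpha c$ prescribed values.
\end{lemma}
\begin{proof}
  On average, a column receives at most $\alpha cL/2$ queries. Hence, at least
  half of the columns receive at most $\alpha cL$. Call these light. Each light
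  $v$ has an $\ell(v)$ such that at most $\alpha c$ values of $\pi_{\ell(v),v}$
  were queried. Condition on all permutations other than these. The remaining
  ones are independent and uniform subject to the answers on the path to the
  leaf. Each light $\Pi_v$ is $\pi_{\ell(v),v}$ composed with two fixed
  permutations.
\end{proof}

We apply the method of Borodin and Cook~\cite{BorodinCook}. Take an algorithm
with $S$ bits and $T$ reads. By averaging, we can fix its coins such that it is
correct with probability at least $2/3$ over the permutations. Divide its
computation into $\lceil T/q\rceil$ \emph{stages} of
$q=\lfloor\alpha VL/2\rfloor$ reads, where $\alpha$ is chosen below. A stage and
one of its at most $2^S$ initial states define a decision tree. Each leaf of the
tree determines the nodes written during the stage. We bound the probability of
an event for each tree, run on a random input, and then take a union bound over
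the trees.

In both parts of Thm.~\ref{thm:lower}, we choose $c=\Theta(C)$ and
$L=\Theta(N/V)$. By Lem.~\ref{lem:size}, the constants can be chosen, depending
only on $\varphi$, such that $LV\le N$ and the promised bounds on $N$, $C$ and
$H$ hold. By making $\delta$ small, we may assume that $L$, $c/\log N$ and, in
part~(a), $c/K$ exceed any constant that we need.

\subsection{Output Level by Level}

\begin{proof}[Proof of Thm.~\ref{thm:lower}(a)]
  Round $c$ down to a multiple of $K$, so that still $c\ge8K$. Let
  $\lambda_u=z_{1+(u\bmod K)}$, and call $\Pi_v(u)\bmod K$ the \emph{colour} of
  $(u,v)$. Let $b=1$ and $G=LV$, and let the groups run through all tracks $L$
  times. This divides the upper part into $L$ \emph{rounds} of consecutive
  levels.

  The nodes of $h$ in a single round determine, for every column $v$, the
  partition of $[c]$ by colour. To see this, let $(u,v)$ form group $j$ of the
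  round. Start at the unique node on level $e_j$ (Lem.~\ref{lem:spine}). Follow
  the assignment with $e_j=s_j=p_{j,1}=1$ and all other variables $0$, until
  reaching an identifier beyond the round. This identifier represents the
  function that equals $B_{u,v}$ when all remaining gates are $0$, and
  $\psi(0,\dots,0)$ otherwise. By~\eqref{eq:track}, two tracks of column $v$
  reach the same identifier exactly if they have the same colour.

  Let $\alpha=1/4$, and fix a tree and a round. Applying the above procedure to
  the nodes written at a leaf gives at most one guess for the partitions. We
  bound the probability that the guess is right, using Lem.~\ref{lem:light}. In
  a light column, at most $K^K$ colourings induce the guessed partition. Fix one
  of them, and reveal $\lceil c/2\rceil$ unprescribed values of $\Pi_v$ one at a
  time. Each is uniform among at least $c/4$ possibilities, of which at most
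  $c/K$ have the required colour. Since $K\ge256$, we have $4/K\le K^{-3/4}$.
  The guess for this column is therefore right with probability at most
  \begin{equation*}
    K^K\cdot(4/K)^{c/2}\le K^{c/8-3c/8}=K^{-c/4}\enspace.
  \end{equation*}
  There are at least $c^{r-1}/2$ light columns. So, the entire guess is right
  with probability at most $K^{-V/8}$.

  Suppose that $T\le Lq$. Then there are at most $L-1$ boundaries between
  stages. In a correct run, the nodes of each round are consecutive in the
  output, so some round is written entirely within one stage. The tree of that
  stage then guesses right. A union bound over stages, states and rounds gives
  \begin{equation*}
    \tfrac23\le L\cdot2^S\cdot L\cdot K^{-V/8}\enspace.
  \end{equation*}
  Hence, $S\ge\frac18V\log K-2\log L-1=\Omega(C^r\log K)$. An algorithm with
  less memory has $T>L\lfloor VL/8\rfloor=\Omega(N^2/C^r)$.
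\end{proof}

\subsection{Output in Any Order}

If the order is free, then an algorithm can handle the operands above in
batches: it finds the colours in a few columns and writes the nodes that concern
them. To prevent this, we make each node on a level $e_j$ depend on many
unrelated tracks.

\begin{proof}[Proof of Thm.~\ref{thm:lower}(b)]
  Let $b=5\lceil\log(LV)\rceil$, $G=\lceil LV/b\rceil$ and
  $m=\lceil10V/b\rceil$. We may assume that $c$ is a large multiple of $b$. In
  particular, $Gb\le2LV$ and $m\le11V/b$.

  We need groups such that any $m$ of them together contain at least $3V/4$
  distinct tracks. Choose all tracks of all groups uniformly and independently.
  Since $G\le2^{b/5}$ and $3/4\le2^{-2/5}$, the property fails with probability
  at most
  \begin{equation*}
    2^V\cdot G^m\cdot(3/4)^{bm}\le2^{V-bm/5}\le2^{-V}\enspace.
  \end{equation*}
  Some $u\in[c]$ occurs in no group with probability at most
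  $c(1-1/c)^{Gb}\le c\exp(-c)<1/2$. So, a suitable list exists, and we fix one.

  Let $\mu c=\lfloor c/(10b)\rfloor$ of the labels be the constant $1$ and the
  others the constant $0$. Then $1/(20b)\le\mu\le1/(10b)$. Call a track
  \emph{dead} if its label is $0$, and a group dead if all its tracks are. A
  group fails to be dead with probability at most $b\mu\le1/10$. By Markov's
  inequality, at least $G/2$ groups are dead with probability at least $4/5$.

  A written node on level $e_j$ \emph{declares} group $j$ dead if its high child
  is not on level $s_j$. By Lem.~\ref{lem:spine}, a correct run declares exactly
  the dead groups.

  Let $\alpha=\mu/2$. Consider a leaf that declares at least $m$ distinct groups
  dead, and apply Lem.~\ref{lem:light}. These groups contain at least $3V/4$
  tracks. At most $V/2$ tracks lie outside the light columns, and at most
  $\alpha V\le V/8$ tracks in light columns have a prescribed value $\Pi_v(u)$.
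  At least $V/8$ tracks remain. In each light column, at least
  $\mu c-\alpha c=\mu c/2$ values with label $1$ are not prescribed. Reveal the
  remaining tracks one at a time. As long as all of them have been dead, the
  next one has label $1$ with probability at least $\mu/2$. So, the declarations
  are all right with probability at most
  \begin{equation*}
    (1-\mu/2)^{V/8}\le2^{-V/(320b)}\enspace.
  \end{equation*}

  Suppose that there are at most $L/22$ stages. With probability at least
  $2/3-1/5=7/15$, the run is correct and declares at least $G/2\ge mL/22$ groups
  dead. Some stage then declares at least $m$ groups dead, all rightly. A union
  bound over stages and states gives
  \begin{equation*}
    \tfrac7{15}\le L\cdot2^S\cdot2^{-V/(320b)}\enspace.
  \end{equation*}
  Hence, $S\ge V/(320b)-\log L-2$. This is $\Omega(C^r/\log N)$, because
  $V\ge c^2$ is a large multiple of $b^2$. An algorithm with less memory has
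  more than $L/22$ stages of $q=\lfloor\mu VL/4\rfloor$ reads. For it,
  $T=\Omega(VL^2/b)=\Omega(N^2/(C^r\log N))$.
\end{proof}

For $r=2$, the result in part~(b) has only $O(N)$ nodes by Lem.~\ref{lem:size}.
The slowdown is thus not caused by a large output.

\section{The Memory Demand of an Operator}\label{sec:classify}

The upper bound depends on $d(\varphi)$ and the lower bound on $\rho(\varphi)$.
We now show that the two agree for small values, regardless of the arity.

\begin{lemma}\label{lem:classify}
  If $\varphi$ is not affine, then it contains a $2$-product. If it has degree
  at least $3$ over both $\F_2$ and $\F_3$, then it contains a $3$-product. In
  particular, $\rho(\varphi)=d(\varphi)$ whenever $d(\varphi)\in\{2,3\}$.
\end{lemma}
\begin{proof}
  If $\varphi$ has degree at least $r$ over $\F_2$, then its derivative with
  respect to some $r$ variables is non-zero at some point. So, some restriction
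  of $\varphi$ to $r$ variables has an odd number of ones. For $r=2$, such a
  restriction differs from a constant in exactly one point. After negating
  variables, it is a $2$-product.

  For a function $E$ of two or three variables, let $\kappa(E)$ be the
  coefficient of the product of all its variables in its multilinear polynomial
  over the integers. Up to sign, this is the number of ones of $E$ at points of
  even parity minus the number at points of odd parity. For two variables,
  $\kappa(E)=E(0,0)-E(0,1)-E(1,0)+E(1,1)$.

  \emph{Step 1: a ternary projection $E$ with $\kappa(E)=\pm1$ gives a
    $3$-product.} Either $E$ or its complement has one or three ones. In the
  first case, $E$ differs from a constant in one point. In the second case, two
  of the three points have the same parity. The third is adjacent to all but one
  point of that parity, and so to one of the two. Then $E$ or its complement
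  differs in one point from the indicator of an edge of the cube. In both cases,
  $E$ differs in one point from a function that ignores some variable. Rename
  that variable $a_1$, and negate variables to move the point to $(1,1,1)$.

  From now on, assume that no ternary projection has $\kappa=\pm1$ and that
  $\varphi$ has degree at least $3$ over $\F_2$. We show that it has degree at
  most $2$ over $\F_3$. If $E$ and $E'$ are restrictions of $\varphi$ to the
  same two variables, then a third variable can switch between them. The
  resulting projection has coefficient $\kappa(E')-\kappa(E)$. Hence,
  \begin{equation}\label{eq:faces}
    \kappa(E')-\kappa(E)\ne\pm1\enspace.
  \end{equation}

  \emph{Step 2: three of the arguments act through their sum modulo $3$.} Some
  restriction to three variables $x,y,z$ has an odd $\kappa$, which must be
  $\pm3$. This restriction or its complement has exactly three ones, all of the
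  same parity. Negating $\varphi$ or its arguments affects neither our
  assumption nor its degrees. So, we may assume that
  $\varphi(x,y,z,w^\circ)=[x+y+z=1]$ for some assignment $w^\circ$ to the other
  arguments. Fixing any one of $x,y,z$ in this function to $0$ or to $1$ gives
  $\kappa=-2$ and $\kappa=1$, respectively.

  Take any $w$ and let $\chi=\varphi(\cdot,\cdot,\cdot,w)$. By~\eqref{eq:faces},
  every restriction of $\chi$ to two variables has $\kappa\in\{-2,1\}$, and so
  $\kappa\equiv1\pmod3$. Thus, over $\F_3$,
  \begin{equation*}
    \chi=xy+xz+yz+\alpha_1x+\alpha_2y+\alpha_3z+\alpha_0\enspace.
  \end{equation*}
  All values of $\chi$ are $0$ or $1$. If $\alpha_0=0$, then the points of
  weight one give $\alpha_i\in\{0,1\}$, and those of weight two give
  $\alpha_1=\alpha_2=\alpha_3$. If $\alpha_0=1$, then the points of weight one
  give $\alpha_i\in\{0,-1\}$, and those of weight two show that at most one
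  $\alpha_i$ is $0$. If exactly one were, then $\chi(1,1,1)$ would be $2$. So,
  all three are $-1$. In each of the three remaining cases, $\chi$ tests
  $x+y+z$ for one residue. That is, for a function $\theta$ with values in
  $\F_3$,
  \begin{equation*}
    \varphi(x,y,z,w)=[\,x+y+z\equiv\theta(w)\pmod3\,]\enspace.
  \end{equation*}

  \emph{Step 3: $\theta$ has degree at most $1$ over $\F_3$.} Restrict $\theta$
  to any two variables $w_1,w_2$, and let $\kappa_s=\kappa([\theta=s])$ for
  $s\in\F_3$. These three integers lie between $-2$ and $2$ and sum to $0$.
  Since $x+y+z$ attains every residue, no two of them differ by $1$,
  by~\eqref{eq:faces}. Up to order, they are $(0,0,0)$, $(2,-1,-1)$, $(-2,1,1)$
  or $(2,-2,0)$. In the first three cases they are congruent modulo $3$, and so
  \begin{equation*}
    \theta(0,0)-\theta(0,1)-\theta(1,0)+\theta(1,1)=\sum_s s\,\kappa_s=0
    \quad\text{in }\F_3\enspace.
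  \end{equation*}

  We rule out the last case. There, after possibly negating $w_1$, the
  restriction is $\theta=\theta_0-(w_1\oplus w_2)$ for a constant $\theta_0$.
  Substitute $(w_1,w_2)$ or $(\neg w_1,w_2)$ for $(x,y)$, and let
  $\eta=x+y+(w_1\oplus w_2)$ modulo $3$. On the inputs $00,01,10,11$, it takes
  the values $0,2,2,2$ for the first substitution and $1,0,1,1$ for the second.
  So, $\kappa([\eta=s])$ is $\pm1$ if $\eta$ attains $s$, and $0$ otherwise. For
  at least one of the substitutions, $\eta$ attains exactly one of $\theta_0$
  and $\theta_0-1$. The resulting projection $[\eta+z\equiv\theta_0]$ has
  $\kappa=\pm1$, a contradiction.

  All second derivatives of $\theta$ vanish, so it has degree at most $1$.
  Hence, $\varphi=1-(x+y+z-\theta(w))^2$ has degree at most $2$ over $\F_3$. The
  last claim of the lemma follows from $\rho(\varphi)\le d(\varphi)$.
\end{proof}

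Combining this with Thm.~\ref{thm:upper} and Thm.~\ref{thm:lower} gives the
threshold.

\begin{corollary}\label{cor:threshold}
  Let $\rho(\varphi)=d(\varphi)=d\ge2$, which includes every operator of degree
  $2$ or $3$. Fix $0<\gamma<1/d$ and $0<\varepsilon<1$. Consider inputs with at
  most $N$ nodes, cuts at most $C=\lceil N^\gamma\rceil$, and
  $H\le C^{d-1+\varepsilon}$. There is a $\delta'>0$ such that, for all large
  $N$:
  \begin{enumerate}
  \item With $O(C^d)$ words, the result can be written level by level with
    $O(N^{1+\varepsilon})$ reads in $N^{1+\varepsilon+d\gamma}\log^{O(1)}N$
    time.
  \item With $\delta'C^d$ words, writing it level by level needs
    $\Omega(N^{2-d\gamma})$ reads.
  \item With $\delta'C^d/\log^2N$ words, writing it in any order needs
    $\Omega(N^{2-d\gamma}/\log N)$ reads.
  \end{enumerate}
\end{corollary}
\begin{proof}
  The first claim is Thm.~\ref{thm:upper}. The second is
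  Thm.~\ref{thm:lower}(a) with $K=\lfloor C^\varepsilon\rfloor$, for which
  $\log K=\Theta(\log N)$. The third is Thm.~\ref{thm:lower}(b).
\end{proof}

\begin{definition}\label{def:exponent}
  The \emph{memory exponent} of $\varphi$ is the infimum of all $e$ such that,
  for every $\varepsilon>0$, some randomised algorithm applies $\varphi$ with
  $O(N^{1+\varepsilon})$ reads in $O(C^e+H)$ words, writing in any order.
\end{definition}

\begin{theorem}\label{thm:trichotomy}
  The memory exponent of $\varphi$ is at most $d(\varphi)$. If $\varphi$ is not
  affine, then it is at least $\rho(\varphi)$. In particular, the exponent is
  \begin{enumerate}
  \item at most $1$ if $\varphi$ is affine;
  \item exactly $2$ if $\varphi$ is not affine and has degree $2$ over $\F_2$ or
    $\F_3$;
  \item at least $3$ otherwise, with equality if $d(\varphi)=3$.
  \end{enumerate}
\end{theorem}
\begin{proof}
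  The upper bound is Thm.~\ref{thm:upper}. If $\varphi$ is not affine, then
  $r=\rho(\varphi)\ge2$ by Lem.~\ref{lem:classify}. Let $e<r$ and
  $C=\lceil N^{1/(2r)}\rceil$. For $H\le C^{r-1}$, a memory of $O(C^e+H)$ words
  has $o(C^r/\log N)$ bits. By Thm.~\ref{thm:lower}(b), this forces
  $\Omega(N^{3/2}/\log N)$ reads. The three cases follow from
  Lem.~\ref{lem:classify}.
\end{proof}

This yields Table~\ref{tab:exponents}. If-Then-Else is $a_1a_2+(1-a_1)a_3$.
Exactly-one-of-three is $1-(a_1+a_2+a_3-1)^2$ over $\F_3$. The operator
$a_1\wedge(a_2\vee a_3)$ has leading coefficient $-1$ and so degree $3$ over
every field. Finally, let $m$ be a power of a prime $p$. By Lucas' theorem,
$\binom wm\equiv[w\ge m]\pmod p$ for $0\le w<2m$. The majority of $2m-1$
arguments is thus the elementary symmetric polynomial of degree $m$ over $\F_p$.
Setting $m-1$ of its arguments to $0$ leaves an $m$-product.

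\section{Conclusion}

For conjunction, the product of the cuts predicted in~\cite{Cuts} is inherent to
the operation. On long and narrow BDDs, no algorithm with a write-only output
can use substantially less memory and still read its input a nearly linear
number of times. For other operators, the degree gives a better bound than the
number of operands once the cut of the result is added. We have shown its
exponent to be optimal for degrees $2$ and $3$.

These are worst-case statements about the total working storage. They do not
bound the I/Os of an algorithm, such as Adiar's, that may keep more than this
amount on a scratch disk. They also do not cover algorithms that read back their
own output, or BDDs so wide that the product of the cuts exceeds their size.

\subsection{Related and Future Work}

The closest earlier work is~\cite{Cuts}, whose bounds concern the product
construction. Yoshinaka et al.~\cite{Yoshinaka} showed that Bryant's algorithm
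can take time quadratic in the size of its input and output. Arge's I/O lower
bounds~\cite{Arge} likewise apply to restricted classes of algorithms.
Minato~\cite{Minato} manipulates BDDs as streams in bounded memory, at the price
of results that need not be fully reduced. For If-Then-Else, the usual
algorithms~\cite{Brace,Adiar} traverse triples of nodes, and the bound stated
in~\cite{Adiar} is the product of all three sizes. Wehar~\cite{Wehar} proves
unconditional lower bounds for a different problem, the emptiness of an
intersection of many automata. We know of no earlier time--space lower bound for
Apply that holds for unrestricted branching programs.

The division into stages is due to Borodin and Cook~\cite{BorodinCook}. Our
groups play the role of the sparse random matrix in the lower bound of Klauck,
\v{S}palek and de Wolf~\cite{KSW} for Boolean matrix--vector products. Our
operands encode the composition of two easy computations, and Pyne and
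Tell~\cite{PyneTell} have shown that composition in small space can require a
polynomial slowdown. Abrupt tradeoffs have long been known in the pebble
game~\cite{PaulTarjan}, which only models a fixed computation graph.

The fingerprints in Section~\ref{sec:upper} come from~\cite{BCW}, and Jain et
al.~\cite{Jain} exploited their algebraic properties for verification. The
interplay between low degree and projections that single out one point also
appears in the sparsification of constraint satisfaction
problems~\cite{JansenPieterse,ChenJansenPieterse}.

Three questions remain. First, we do not know the memory exponent of operators
with $\rho(\varphi)<d(\varphi)$, all of which have degree at least $4$. Second,
we do not know whether Thm.~\ref{thm:upper} can be made deterministic. Third,
our lower bounds rely on a long output, and so say nothing about deciding
whether $f\wedge g$ is satisfiable. A polynomial slowdown for that problem in
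our model would be a polynomially superlinear lower bound for branching programs
that solve an explicit decision problem. Proving such a bound is a long-standing
open problem~\cite{YuZhan}.

\end{document}
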